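# Exact-score sampling with Laplace-type jumps is well posed in codimension two and can fail in codimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baule proposed generative models in which Gaussian noise is replaced by Poisson jumps and the score by a generalized score. Without a Gaussian component such noise never fully smooths the data, and the usual Fokker–Planck argument does not show that the generative equations produce the data distribution. I study this question for the exact score and for jumps that are Gaussian scale mixtures with finite variance and not too many small scales, a class that includes Laplace jumps. For every data distribution carried by a set of σ-finite $(d-2)$-dimensional measure, the probability flow ODE and the SDE, started from the terminal forward law, generate the data exactly. The solution is unique among those whose marginals are bounded by a multiple of the forward ones, and the ODE reaches the data strictly before the final time. Codimension two cannot be replaced by codimension one: for suitable data on two concentric spheres, no deterministic flow of the ODE has the correct marginals. Finally, for standard Gaussian data on a proper subspace, the published discretization of the Laplace ODE with the exact score does not converge to the data. A stopping rule restores convergence for positive continuous densities on manifolds of codimension at least two.

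## 1 Introduction

Score-based models add noise to data and then run an ODE or SDE whose marginals retrace those of the noising process [1]. Baule [2] extended this construction to Poisson jumps. His generative drift is a generalized score $\mathcal S=\nabla\mathcal V/p$, and his main example, the jump Laplace (JL) model, has no Gaussian noise at all.

The derivation in [2] shows that the reversed marginals solve the Fokker–Planck equation of the generative process. To conclude that the process has these marginals, one also needs uniqueness. Gaussian noise provides it by making the score smooth. With finitely many jumps, a fraction $e^{-\lambda t}$ of the data is still unperturbed at time $t$. If the data are low-dimensional, the forward law is therefore singular at every time. The score vanishes on the data and can be unbounded next to them. A trajectory can reach the data in finite time, and the equation need not say whether it stays there.

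I show that the outcome depends on the codimension of the data. All results concern the exact score, dimension $d\ge2$, and the noises specified in Section 2.

- **Codimension at least two.** The ODE and the SDE generate the data exactly, and the solution is unique in the class of regular solutions defined below. The data need no smoothness, density bound or moments, and their support may be all of $\mathbb R^d$ (Theorem 1).
- **Landing in finite time.** For these data the ODE sample is finished at a positive, exponentially distributed noise time, truncated at $T$. The flow is also the limit of the jump-diffusion flows as the Gaussian component vanishes (Theorem 1).
- **Codimension one.** Every compact smooth hypersurface without boundary carries a smooth density for which stopping on the data gives the wrong law. For suitable data on two spheres, no deterministic flow has the correct marginals (Theorem 2).
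- **Discretization.** For standard Gaussian data on a proper subspace, the ODE scheme of [2] fails as its step size tends to zero. Freezing a sample once its score is large restores convergence for positive continuous densities on manifolds of codimension at least two (Theorem 3).

### 1.1 Relationship with other works

**Generative models with jumps.** Stable noise was introduced in [3], and a convergence theory for it is developed in [4]. It has infinite activity and smooths the data instantly. The generalized score is extended to general jump-diffusions in [5], in a setting with marginal densities. The reversals in [6, 7] modify the jump kernel, so the backward process returns to the data by jumping. In [2] a drift has to do this, which creates the problem studied here.

**Probability flows for singular data.** Cont [8, 9] studies when the Gaussian probability flow ODE defines a flow, and its singularity at the data endpoint. That singularity is confined to zero noise. Here it is present at all times.

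**Stopping on the data.** Christensen, Kallsen, Strauch and Trottner [10] use polar data sets to terminate a conditioned Brownian motion. I use the same notion from potential theory, for dynamics without a Brownian part.

## 2 Generative models with pure jump noise

Let $\mu$ be the data distribution on $\mathbb R^d$, with $d\ge2$. The forward process on $[0,T]$ is

$$
\dot Y(t)=g(t)\,\xi(t),\qquad \xi(t)=\sum_j A_j\,\delta(t-t_j),\qquad Y(0)\sim\mu .
$$

The $t_j$ are Poisson times of rate $\lambda>0$, and $g(t)=e^{\beta t/2}$ with $\beta\ge0$. The Ornstein–Uhlenbeck model $\dot Y=-\beta Y/2+\xi$ takes this form after multiplying $Y(t)$ by $g(t)$. The same rescaling identifies the generative processes and leaves their output unchanged.

The amplitudes are independent copies of $\sqrt\Gamma\,Z$. Here $Z\sim\mathcal N(0,I)$, and $\Gamma>0$ is independent of $Z$ with

$$
\mathbb E\,\Gamma<\infty,\qquad \mathbb P(\Gamma\le s)\le C_0\,s\quad\text{for all }s>0. \tag{1}
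$$

This covers Laplace, Gaussian and finite-variance Student-t amplitudes. The JL model has $\lambda=\beta=1$ and $\Gamma$ exponential with mean $\sigma^2$.

Write $\mu_s$ for the density of $\mu*\mathcal N(0,sI)$, and put $\Sigma_t=\sum_{t_j\le t}g(t_j)^2\Gamma_j$. The law of $Y(t)$ is

$$
p_t=e^{-\lambda t}\mu+q_t(x)\,dx,\qquad q_t=\mathbb E[\mu_{\Sigma_t};\,\Sigma_t>0]. \tag{2}
$$

The potential of [2] has Fourier transform $\hat p_t\,\psi(kg(t))/k^2$, where $\psi(k)=\lambda\,\mathbb E[1-e^{-\Gamma k^2/2}]$. Inverting the transform gives

$$
\mathcal V_t=\frac12\int_0^\infty w_t(s)\,\mu_s\,ds,\qquad
w_t(s)=\lambda\,\mathbb P\big(\Sigma_t\le s<\Sigma_t+g(t)^2\Gamma\big), \tag{3}
$$

with $\Gamma$ independent of $\Sigma_t$.

The generalized score $\mathcal S(\cdot,t)$ is the density of the vector measure $\nabla\mathcal V_t\,dx$ with respect to $p_t$. If $\rho_t$ denotes the law of $g(t)A_1$, then in the sense of distributions

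$$
\partial_tp_t=\lambda(\rho_t*p_t-p_t)=\Delta\mathcal V_t=\nabla\cdot(\mathcal S\,p_t). \tag{4}
$$

For singular $\mu$, we have $\mathcal S=0$ at $\mu$-almost every point and $\mathcal S=\nabla\mathcal V_t/q_t$ at Lebesgue-almost every point. This agrees with [2], where the conditional score of an unperturbed sample is zero. If $\operatorname{supp}\mu$ is Lebesgue-null, I use the version that vanishes on the support and is smooth in $x$ off it.

The generative equations, for $0\le\tau\le T$, are

$$
\dot X(\tau)=\mathcal S(X,T-\tau), \tag{5}
$$

$$
\dot X(\tau)=2\,\mathcal S(X,T-\tau)+g(T-\tau)\,\xi(\tau). \tag{6}
$$

A **solution** is a random path that almost surely satisfies the integrated equation, with an absolutely convergent drift integral. It starts from $X(0)\sim p_T$, independently of the noise. I call a solution

- **regular** if the law of $X(\tau)$ is at most $Kp_{T-\tau}$ for some constant $K$ and all $\tau$;
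- **exact** if $X(\tau)\sim p_{T-\tau}$ for all $\tau$;
- a **flow**, in the case of Eq. (5), if for each $\tau$ the path after $\tau$ is almost surely a function of $X(\tau)$.

Regularity is the usual bounded-compression condition for ODEs with rough coefficients. It makes the choice of version of $\mathcal S$ irrelevant.

## 3 From marginals to samplers

Let $G(z)=|z|^{2-d}$ for $d\ge3$ and $G(z)=\log(1/|z|)$ for $d=2$. Define the Lebesgue-null set

$$
E=\Big\{x:\int_{|x-y|<1}G(x-y)\,\mu(dy)=\infty\Big\}.
$$

I call $\mu$ **polar** if $\mu(E)=1$.

Every distribution carried by a Borel set of σ-finite $(d-2)$-dimensional Hausdorff measure is polar. For $d=2$ such a distribution is atomic, and the claim is immediate. For $d\ge3$, a set of finite $(d-2)$-dimensional measure carries no nonzero measure of finite $G$-energy [11, Theorem 8.7]. If $\mu(E)<1$, restricting $\mu$ to a compact piece on which the integral above is bounded would produce one.

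In particular, arbitrary distributions on countable unions of submanifolds of codimension at least two are polar. The stronger property $E=\operatorname{supp}\mu$ holds for finite data sets. It also holds for positive continuous densities on properly embedded $C^1$ submanifolds of codimension at least two.

**Theorem 1.** *Assume Eq. (1) and let $\mu$ be polar.*

1. *Well-posedness. Each of Eqs. (5) and (6) has an exact solution. Two regular solutions with the same starting point, and the same noise in Eq. (6), coincide almost surely. Every regular solution is therefore exact and is a function of its starting point and noise. In particular $X(T)\sim\mu$. If $E=\operatorname{supp}\mu$, these statements hold for all solutions, without assuming regularity.*

2. *Landing. Once this solution reaches $E$, it stays at the same point until the next jump. The solution of Eq. (5) is a flow, and its landing time $\tau_*$ satisfies*
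$$
\mathbb P(\tau_*\le\tau)=e^{-\lambda(T-\tau)},\qquad 0\le\tau\le T .
$$

3. *Vanishing Gaussian noise. Add Gaussian white noise of intensity $D$ to $\xi$. Let $X^D$ solve the resulting probability flow ODE, started from $X(0)$ plus an independent $\mathcal N(0,\theta I)$ vector, where $\theta=D\int_0^Tg^2$. As $D\to0$, $X^D$ converges to the solution of Eq. (5), uniformly on $[0,T]$ in probability.*

Thus the ODE sample is already final at noise time $t$ with probability $e^{-\lambda t}$. In a Gaussian model, the sample at any positive noise time almost surely lies outside $E$.

The mechanism is that trajectories climb the potential $\mathcal V$, which is infinite on polar data, so they cannot leave the data. Polarity also implies that, at small scales, little of the data lies near points where $\mathcal V$ is bounded. This gives just enough regularity to rule out branching before landing. The proof is in Appendices A–C.

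For a bounded density on a hypersurface the potential is finite, and probability flux can pass through the data.

**Theorem 2.** *Assume Eq. (1).*

1. *Every compact smooth hypersurface $M\subset\mathbb R^d$ without boundary carries a smooth positive probability density $\mu$ such that the solution of Eq. (5) that stops on first reaching $M$ does not have output law $\mu$.*

2. *Let $\mu$ be the mixture of the uniform laws on $\{|x|=1/2\}$ and $\{|x|=1\}$ with weights $1-\varepsilon$ and $\varepsilon$. For all sufficiently small $\varepsilon>0$, no exact solution of Eq. (5) is a flow. Moreover, there are two exact solutions that have the same starting point and differ with positive probability.*

In the second example, the outer sphere must retain part of the mass that reaches it and transmit the rest. A deterministic rule without memory cannot make this division. The proof is in Appendix D.

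### 3.1 The JL model: discrete sampling

In this subsection I use the original Ornstein–Uhlenbeck coordinates of the JL model. With $h=T/n$, the ODE sampler of [2] is

$$
X_{i+1}=e^{h/2}X_i+2\big(e^{h/2}-1\big)\,\mathcal S(X_i,T-ih),\qquad 0\le i<n. \tag{7}
$$

The starting point $X_0$ is drawn from the stationary Laplace law $\rho_{\rm L}$. Define the **stopped scheme** with threshold $\Lambda$ as follows: at the first step where $|\mathcal S|\ge\Lambda$, and at all later steps, replace $\mathcal S$ by zero in Eq. (7).

**Theorem 3.** *Fix $\sigma>0$ and $T>0$, and use the exact JL score.*

1. *Let $\mu$ be the standard Gaussian law on $\mathbb R^m\times\{0\}$, with $1\le m<d$. Write the output of Eq. (7) as $X_n=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$. For all $\delta,R>0$,*
$$
\lim_{n\to\infty}\mathbb P\big(|y|\ge\delta,\ |z|\le R\big)=0 .
$$
*Every weak limit of the output laws is therefore carried by the orthogonal complement of the data subspace.*

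2. *Suppose $E=\operatorname{supp}\mu$. Let $\Phi(X_0)$ be the output of the ODE and $X_n^\Lambda$ that of the stopped scheme. Almost surely,*
$$
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}|X_n^\Lambda-\Phi(X_0)|=0 .
$$
*The law of $\Phi(X_0)$ is within total variation distance $\mathrm{TV}(p_T,\rho_{\rm L})$ of $\mu$.*

Both parts apply to the Gaussian example when $m\le d-2$. The true trajectory lands and stops. The unstopped iterates never land exactly, so they keep following the tangential part of the score towards the mode. The proof is in Appendix E.

## 4 Connection with other works

**Potential flows.** Velocities of the form "gradient of a potential divided by a density" go back to Moser and to Dacorogna and Moser [12]. Gradient flows into point masses underlie gravitational allocation [13, 14]. Poisson flow models [15] place the data on a hyperplane in an enlarged space, where symmetry prevents flux from crossing it. Theorem 1 requires neither isolated masses nor symmetry.

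**Rough ODEs.** Uniqueness theories for flows cover Sobolev fields [16], fields of bounded variation [17], and fields whose gradient is a singular integral of an integrable function [18]. Here the derivative of the flux is a singular integral of a singular measure, and the transported law is itself singular. I use the logarithmic functional of Crippa and De Lellis [19] and, as in [18], bound it by a quantity that grows more slowly than the logarithm. The new ingredients are the landing property in Lemma 2 and the use of polarity to obtain that bound.

## 5 Conclusion

For the pure jump noises of Eq. (1), the exact generalized score defines a correct sampler for all polar data, and the ODE reaches the data before the noise time runs out. Codimension two is the smallest positive integer codimension for which this holds for all data. A discretization that ignores the landing can lose the data distribution entirely.

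I have not treated non-polar fractal data, such as data of dimension strictly between $d-2$ and $d-1$. Theorems 2 and 3 concern the ODE only. None of the results bounds the effect of errors in a learned score.

## References

[1] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[2] A. Baule. Generative modelling with jump-diffusions. arXiv:2503.06558.

[3] E. Yoon, K. Park, S. Kim, S. Lim. Score-based generative models with Lévy processes. NeurIPS, 2023.

[4] I. Hammani, C. Boyer. From global to tail convergence: dynamics of α-stable score-based generative models. arXiv:2610.19773.

[5] C. Cuchiero, F. Primavera, S. Svaluto-Ferro. Entire sig-jump-diffusions, their expected signature and applications to score-based generative modeling. arXiv:2611.16995.

[6] G. Conforti, C. Léonard. Time reversal of Markov processes with jumps under a finite entropy condition. Stochastic Process. Appl., 2022.

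[7] Y. Ren, G. Rotskoff, L. Ying. A unified approach to analysis and design of denoising Markov models. arXiv:2504.01938.

[8] R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685.

[9] R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.

[10] S. Christensen, J. Kallsen, C. Strauch, L. Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. arXiv:2501.19373.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.

[12] B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. Ann. Inst. H. Poincaré C, 1990.

[13] F. Nazarov, M. Sodin, A. Volberg. Transportation to random zeroes by the gradient flow. Geom. Funct. Anal., 2007.

[14] S. Chatterjee, R. Peled, Y. Peres, D. Romik. Gravitational allocation to Poisson points. Ann. of Math., 2010.

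[15] Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. NeurIPS, 2022.

[16] R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math., 1989.

[17] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. Invent. Math., 2004.

[18] F. Bouchut, G. Crippa. Lagrangian flows for vector fields with gradient given by a singular integral. J. Hyperbolic Differ. Equ., 2013.

[19] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math., 2008.

[20] L. Ambrosio, G. Crippa. Continuity equations and ODE flows with non-smooth velocity. Proc. Roy. Soc. Edinburgh A, 2014.

## Appendix A. Multiscale estimates

Positive constants $c,C$ may change from line to line. They never depend on the scale indices $j$ and $N$.

Put $r_j=2^{-j}$, $I_0=(1/4,\infty)$, and $I_j=(r_{j+1}^2,r_j^2]$ for $j\ge1$. Let $q_t^j$ and $\mathcal V_t^j$ be the contributions of variances $s\in I_j$ to Eqs. (2) and (3). Write $\mathcal V_t^{<N}=\sum_{j<N}\mathcal V_t^j$.

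Define $a_0=1$ and, for $j,N\ge1$,

$$
a_j(x)=\int r_j^{-d}\Big(1+\frac{|x-y|}{r_j}\Big)^{-d-1}\mu(dy),\qquad
U_N=\sum_{j<N}r_j^2a_j,\qquad U=\sup_NU_N .
$$

Each $U_N$ is continuous, bounded and at least one, so $U$ is lower semicontinuous. The triangle inequality gives

$$
a_j(x+z)\le(1+|z|/r_j)^{d+1}a_j(x). \tag{8}
$$

**Lemma 1.** *The following hold uniformly for $t,t'\in[0,T]$.*

*(i) For $n=0,1,2$,*
$$
|\nabla^nq_t^j|+|\nabla^n\mathcal V_t^j|\le Cr_j^{2-n}a_j,\qquad
|\mathcal V_t^j-\mathcal V_{t'}^j|\le C|t-t'|\,r_j^2a_j .
$$

*(ii) $cU_N\le1+\mathcal V_t^{<N}\le CU_N$, and $E=\{U=\infty\}$.*

*(iii) If $\mu$ is polar, there are numbers $\eta_N\to0$ such that $\int a_j/U_N\,dx\le\eta_N$ for all $j\ge N\ge1$.*

*Proof.* (i) Gaussian decay gives $|\nabla^n\mu_s|\le Cr_j^{-n}a_j$ for $s\in I_j$. It therefore suffices to show that each mixing measure involved gives $(0,s]$ mass at most $C\min(s,1)$.

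For $q_t$ this holds because $\mathbb P(0<\Sigma_t\le s)\le\mathbb P(\Gamma\le s)$. For $\mathcal V_t$ it holds because $w_t\le\lambda$ and $\int w_t=\lambda g(t)^2\,\mathbb E\Gamma$.

For the time increment, let $t<t'$ and $J_t=[\Sigma_t,\Sigma_t+g(t)^2\Gamma)$. Then

$$
\int_0^s|w_t-w_{t'}|\le\lambda\,\mathbb E\,\big|(J_t\triangle J_{t'})\cap(0,s]\big| .
$$

A jump occurs in $(t,t']$ with probability at most $\lambda(t'-t)$, independently of $\Gamma$. In that case the length on the right is at most $\min(s,2g(T)^2\Gamma)$. Otherwise it is at most $C(t'-t)\Gamma\,\mathbf 1_{\Gamma\le s}$. The expectation is thus at most $C(t'-t)\min(s,1)$.

(ii) I first show that $U_N$ is comparable to

$$
1+\sum_{1\le j<N}r_j^{2-d}\,\mu\{y:|x-y|\le r_j\}. \tag{9}
$$

Fix $z=x-y$ and consider the terms $r_j^{2-d}(1+|z|/r_j)^{-d-1}$ for $1\le j<N$. Those with $r_j\ge|z|$ are comparable to $r_j^{2-d}$. Each remaining term is at most $r_j^3|z|^{-d-1}$.

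If $|z|>1/2$, the remaining terms have bounded sum. If $|z|\le1/2$ and there are remaining terms, their sum is at most $C|z|^{2-d}$, which is comparable to the last term with $r_j\ge|z|$. This proves the comparison. Letting $N\to\infty$ in Eq. (9) gives $E=\{U=\infty\}$.

The upper bound on $1+\mathcal V_t^{<N}$ follows from (i). For the lower bound, note that $w_t(s)\ge\lambda e^{-\lambda T}\mathbb P(\Gamma>s)\ge c$ for small $s$. Hence $\mathcal V_t^j$ is at least $c$ times the $j$th term of Eq. (9) for all large $j$. The finitely many other terms are bounded.

(iii) For $j\ge N$, Eq. (8) gives $U_N(y+r_jz)\ge(1+|z|)^{-d-1}U_N(y)$. Since also $U_N\ge1$,

$$
\int\frac{a_j}{U_N}\,dx\le\iint(1+|z|)^{-d-1}\min\Big\{1,\frac{(1+|z|)^{d+1}}{U_N(y)}\Big\}\,dz\,\mu(dy)=:\eta_N .
$$

Polarity means that $U_N(y)\to\infty$ for $\mu$-almost every $y$. Dominated convergence gives $\eta_N\to0$. ∎

I also use a lower bound on $q_t$. For all $t_0>0$ and $k<\infty$,

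$$
\inf\{q_t(x):t_0\le t\le T,\ |x|\le k\}>0. \tag{10}
$$

To see this, restrict the expectation in Eq. (2) to the event of exactly one jump, with $\Gamma_1$ in a fixed compact subset of $(0,\infty)$ of positive probability.

At distance at least $\delta$ from $\operatorname{supp}\mu$ we have $a_j\le r_j\delta^{-d-1}$ for $j\ge1$. By Lemma 1(i) and Eq. (10), $\nabla\mathcal V_t/q_t$ is therefore locally bounded and locally Lipschitz in $x$ off the support, uniformly for $t\ge t_0$.

## Appendix B. Landing and uniqueness

Let $\mu$ be polar. The set $\Omega=\{\sum_jr_ja_j<\infty\}$ is disjoint from $E$. It has full Lebesgue measure, because $\int a_j\,dx=C$ for $j\ge1$. I take $\mathcal S=\sum_j\nabla\mathcal V_t^j/q_t$ on $\Omega$ and $\mathcal S=0$ elsewhere. If $E=\operatorname{supp}\mu$, then $\Omega=E^c$ and this is the version fixed in Section 2.

Between jumps, a solution satisfies $\dot X=\gamma\,\mathcal S$, with $\gamma=1$ for the ODE and $\gamma=2$ for the SDE.

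**Lemma 2.** *Let $X$ be a regular solution. Almost surely,*
$$
U(X(\tau))\le C\,U(X(\tau'))
$$
*for all $\tau<\tau'$ such that there is no jump in $(\tau,\tau']$.*

*Proof.* Put $W_N(\tau)=\big(1+\mathcal V^{<N}_{T-\tau}(X(\tau))\big)^{-1}$. By Lemma 1, this function is absolutely continuous between jumps, and almost everywhere

$$
\dot W_N\le CW_N-\gamma W_N^2\,\nabla\mathcal V^{<N}\cdot\mathcal S .
$$

On $\Omega$, split $\nabla\mathcal V$ into $\nabla\mathcal V^{<N}$ and the remainder. The first part makes a nonpositive contribution to the right-hand side. For the second, use

$$
|\nabla\mathcal V^{<N}|\le C\,\frac{U_N}{r_N},\qquad
|\nabla\mathcal V-\nabla\mathcal V^{<N}|\le C\sum_{j\ge N}r_ja_j .
$$

This gives $\dot W_N\le CW_N+R_N(X(\tau),T-\tau)$, where

$$
R_N(x,t)=\frac{C\,\mathbf 1_\Omega(x)}{q_t(x)}\sum_{j\ge N}\frac{r_j}{r_N}\,\frac{a_j(x)}{U_N(x)} .
$$

The restriction of $p_t$ to $\Omega$ is $q_t\,dx$. Regularity and Lemma 1(iii) therefore yield

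$$
\mathbb E\int_0^TR_N(X(\tau),T-\tau)\,d\tau\le CK\eta_N\longrightarrow0 .
$$

Along a subsequence, the integral tends to zero almost surely. At every time, $W_N$ decreases to $W=(1+\mathcal V_{T-\tau}(X(\tau)))^{-1}$. Grönwall's inequality then gives $W(\tau')\le e^{CT}W(\tau)$ for all the stated pairs simultaneously. Lemma 1(ii) completes the proof. ∎

Lemma 2 has two consequences on each interval between jumps.

- If the path is outside $E$ at some time, then $U$ is bounded along the earlier part of the interval.
- If the path is in $E$ at some time, it stays in $E$, where $\mathcal S=0$. It is then constant for the rest of the interval. By continuity it is already in $E$ at the infimum of such times.

**Lemma 3.** *Fix $k\ge1$ and $t_0>0$. Put*
$$
F=\{x:U(x)\le k,\ |x|\le k\},\qquad H_N=\sum_{j\ge0}\min(1,r_j/r_N)\,a_j .
$$
*Then $\int_FH_N\,dx=o(N)$. Moreover, for $x,x'\in F$ and $t\ge t_0$,*
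$$
\frac{|\mathcal S(x,t)-\mathcal S(x',t)|}{|x-x'|+r_N}\le C\big(H_N(x)+H_N(x')\big),
$$
*where $C$ may depend on $k$, $t_0$ and $\mu$.*

*Proof.* On $F$ we have $a_j\le k\,a_j/U_j$ for $j\ge1$. Hence

$$
\int_FH_N\,dx\le|F|+k\sum_{j\ge1}\min(1,r_j/r_N)\,\eta_j=o(N).
$$

For the second claim we may assume $x,x'\in\Omega$, since otherwise the right-hand side is infinite. Put $\ell=|x-x'|$ and $b_j=a_j(x)+a_j(x')$. Apply Lemma 1(i) directly when $\ell>r_j$, and together with the mean value theorem and Eq. (8) when $\ell\le r_j$. Summing over $j$ gives

$$
|\nabla\mathcal V(x)-\nabla\mathcal V(x')|\le C\sum_j\min(\ell,r_j)\,b_j,\qquad
|q(x)-q(x')|\le C\sum_jr_j\min(\ell,r_j)\,b_j .
$$

Also $|\nabla\mathcal V(x')|\le C\sum_ir_ib_i$. Considering separately $r_i\ge r_j$ and $r_i<r_j$ shows that

$$
r_ir_j\min(\ell,r_j)\le r_i^2\min(\ell,r_j)+r_j^2\min(\ell,r_i).
$$

Since $\sum_ir_i^2b_i\le2k$, it follows that

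$$
|\nabla\mathcal V(x')|\,|q(x)-q(x')|\le Ck\sum_j\min(\ell,r_j)\,b_j .
$$

By Eq. (10), we obtain $|\mathcal S(x,t)-\mathcal S(x',t)|\le C\sum_j\min(\ell,r_j)b_j$. Finally, $\min(\ell,r_j)/(\ell+r_N)\le\min(1,r_j/r_N)$. ∎

**Uniqueness of regular solutions.** Let $X$ and $\bar X$ be regular solutions with the same starting point and noise. I argue by induction over the intervals $[\tau_0,\tau_1)$ between jumps. For the ODE there is one interval, $[0,T)$. Assume that $X(\tau_0)=\bar X(\tau_0)$ almost surely.

Fix a rational $u<T$ and an integer $k$. Let $\mathcal A$ be the event that $\tau_0<u<\tau_1$ and both paths lie in $F$ throughout $[\tau_0,u]$. Lemma 3 with $t_0=T-u$ gives

$$
\mathbf 1_{\mathcal A}\log\Big(1+\frac{|X(u)-\bar X(u)|}{r_N}\Big)
\le C\int_0^u\Big[(H_N\mathbf 1_F)(X(\tau))+(H_N\mathbf 1_F)(\bar X(\tau))\Big]d\tau .
$$

On $F$ we have $p_t=q_t\,dx\le Ck\,dx$. By regularity, the right-hand side has expectation $o(N)$. If $X(u)\ne\bar X(u)$ on a part of $\mathcal A$ of positive probability, the expectation of the left-hand side would grow at least linearly in $N$. Hence $X(u)=\bar X(u)$ almost surely on $\mathcal A$.

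Now vary $u$ and $k$ and use the first consequence of Lemma 2. The paths agree until either one reaches $E$, and by continuity they reach it together. Both then stay fixed until $\tau_1$, when they make the same jump. This completes the induction.

**The case $E=\operatorname{supp}\mu$.** Here the field is locally Lipschitz off $E$, so every solution is determined until it reaches $E$.

Suppose that a solution leaves $E$ between jumps, and consider a maximal open time interval that it then spends outside $E$. On this interval,

$$
\frac{d}{d\tau}\mathcal V_{T-\tau}(X)\ge\gamma\,\frac{|\nabla\mathcal V|^2}{q}-CU\ge-C(1+\mathcal V).
$$

Thus $\mathcal V$ stays bounded as $\tau$ decreases to the left endpoint. But $U$ is lower semicontinuous and infinite at that endpoint, a contradiction. Solutions are therefore unique without assuming regularity.

**Remaining claims in Theorem 1(1) and 1(2).** An exact solution is constructed in Appendix C. Two copies of it that are conditionally independent given the starting point and noise coincide, by uniqueness. It is therefore a function of those variables, and every regular solution equals this function.

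For the ODE, fix $\tau$ and resample the path after $\tau$ from its conditional law given $X(\tau)$. The result is an exact solution with the same starting point. By uniqueness it equals $X$, so the conditional law is a point mass. Thus $X$ is a flow. Finally,

$$
\mathbb P(\tau_*\le\tau)=\mathbb P(X(\tau)\in E)=p_{T-\tau}(E)=e^{-\lambda(T-\tau)}. \qquad ∎
$$

## Appendix C. Existence and vanishing Gaussian noise

I use Ambrosio's superposition principle [20, Theorem 3.4] in the following form.

*Let $(m_\tau)_{0\le\tau\le T}$ be a weakly continuous family of finite positive measures on a Euclidean space. Suppose that $\partial_\tau m+\nabla\cdot(bm)=0$, where $b$ is Borel and $\iint|b|\,dm_\tau\,d\tau<\infty$. Then there is a positive measure on absolutely continuous integral curves of $b$ whose time marginals are $m_\tau$.*

**The ODE.** For every $\mu$, uniformly in $t$,

$$
\int|\mathcal S|\,dp_t=\|\nabla\mathcal V_t\|_{L^1}\le\frac12\int_0^\infty w_t(s)\sqrt{d/s}\,ds\le C .
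$$

By Eq. (4), the principle applies to $m_\tau=p_{T-\tau}$ and gives an exact solution of Eq. (5).

**The SDE.** Put $P_\tau=e^{\lambda\tau}p_{T-\tau}$ and $\nu_\tau=\lambda\rho_{T-\tau}*P_\tau$. Eq. (4) gives

$$
\partial_\tau P+\nabla\cdot(2\mathcal SP)=\nu_\tau .
$$

To remove the source, add a height coordinate and set

$$
m_\tau=P_\tau\otimes\delta_0+\int_\tau^T\nu_u\otimes\delta_{u-\tau}\,du .
$$

This family solves the continuity equation in $\mathbb R^{d+1}$ with velocity $(0,-1)$ at positive height and $(2\mathcal S,0)$ elsewhere. Apply the principle and disintegrate with respect to the initial point. This yields laws $Q_{u,x}$ on solutions of $\dot X=2\mathcal S$ starting from $x$ at time $u$. Their marginals $Q_{u,x}^\tau$ satisfy

$$
P_\tau=\int Q^\tau_{0,x}\,p_T(dx)+\lambda\int_0^\tau\!\!\int Q^\tau_{u,x}\,(\rho_{T-u}*P_u)(dx)\,du. \tag{11}
$$

On the null set where $Q_{u,x}$ is undefined, let it be the constant path.

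Construct a process that starts from $p_T$, follows $Q$ until the next Poisson jump, and restarts according to $Q$ after each jump. Decomposing at the last jump shows that $e^{\lambda\tau}$ times its law also solves Eq. (11). By Grönwall's inequality in total variation, that equation has only one bounded solution.

The process therefore has marginals $p_{T-\tau}$. In particular, it almost surely never starts or restarts in the exceptional set. It is an exact solution of Eq. (6).

**Proof of Theorem 1(3).** This follows the compactness argument of [20]. Put $\theta_t=D\int_0^tg^2$. The forward law and generalized score with Gaussian noise satisfy

$$
p_t^D=p_t*\mathcal N(0,\theta_tI),\qquad
\mathcal S^Dp_t^D=(\mathcal Sp_t)*\mathcal N(0,\theta_tI)+\tfrac12\dot\theta_t\nabla p_t^D .
$$

The last term has $L^1([0,T]\times\mathbb R^d)$ norm at most $\sqrt{d\,\theta_T}$. The field $\mathcal S^D$ is locally Lipschitz in $x$, uniformly for $t$ away from zero. The superposition principle therefore shows that $X^D(\tau)\sim p^D_{T-\tau}$.

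Let $b(x,t)$ be a continuous compactly supported vector field, and put $e(b)=\iint|\mathcal S-b|\,dp_t\,dt$. Convolution contracts total variation and $b$ is uniformly continuous, so

$$
\iint|\mathcal S^D-b|\,dp_t^D\,dt\le e(b)+o(1)\qquad(D\to0).
$$

Consequently,

$$
\mathbb E\sup_\tau\Big|X^D(\tau)-X^D(0)-\int_0^\tau b(X^D(u),T-u)\,du\Big|\le e(b)+o(1). \tag{12}
$$

Since $b$ is bounded and $e(b)$ can be made arbitrarily small, the path laws are tight along every sequence $D\to0$.

Any limit has marginals $p_{T-\tau}$ and satisfies Eq. (12) without the $o(1)$. Replacing $b$ by $\mathcal S$ in the integral costs at most a further $e(b)$. Letting $e(b)\to0$ shows that the limit is an exact solution.

By uniqueness, $(X(0),X^D)$ converges in law to $(X(0),X)$. The path $X$ is a measurable function of $X(0)$. Approximating this function in probability by continuous functions gives $X^D\to X$ in probability. ∎

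## Appendix D. Data on hypersurfaces

Eq. (3) gives

$$
\nabla\mathcal V_t(x)=\int(y-x)\,f_t(|x-y|)\,\mu(dy),\qquad
f_t(r)=\frac12\int_0^\infty\frac{w_t(s)}{s}\,\frac{e^{-r^2/2s}}{(2\pi s)^{d/2}}\,ds .
$$

The bounds on $w_t$ imply $f_t(r)\le Cr^{-d}$. They also imply $f_t\ge c$ on each compact subset of $(0,\infty)$. Both bounds are uniform in $t\in[0,T]$.

Let $\mu^{(0)}$ be the uniform law on a compact smooth hypersurface $M$, and let $\delta(x)$ be a local signed distance to $M$. For $x$ near $M$ and $y\in M$, Taylor's formula gives

$$
|(y-x)\cdot\nabla\delta(x)|\le|\delta(x)|+C|x-y|^2 .
$$

Moreover, $|x-y|\ge|\delta(x)|$, and balls of radius $r$ have $\mu^{(0)}$-mass at most $Cr^{d-1}$. Summing over dyadic annuli shows that the potential $\mathcal V^{(0)}$ of $\mu^{(0)}$ satisfies, off $M$,

$$
|\nabla\delta\cdot\nabla\mathcal V_t^{(0)}|\le C,\qquad
|\nabla\mathcal V_t^{(0)}|\le C\big(1+\big|\log|\delta|\big|\big). \tag{13}
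$$

**Proof of Theorem 2(1).** Choose $y_0,y_1\in M$ with $y_1$ outside the tangent hyperplane at $y_0$. Orient $\delta$ so that $(y_1-y_0)\cdot\nabla\delta(y_0)>0$.

Take a small ball $B$ around $y_0$ and a smooth probability density $\mu^{(1)}$ on $M$ supported near $y_1$, away from $\bar B$. We can arrange that $(y-x)\cdot\nabla\delta(x)\ge c$ for all $x\in B$ and $y\in\operatorname{supp}\mu^{(1)}$. Set

$$
\mu=(1-\varepsilon)\mu^{(1)}+\varepsilon\mu^{(0)} .
$$

By Eq. (9), $U$ is bounded uniformly in $\varepsilon$. Together with Eq. (10), this gives $c\le q_t\le C$ on $B$ for $t\ge T/2$. For small $\varepsilon$ and these times, Eq. (13) now yields

$$
\nabla\delta\cdot\mathcal S\ge c,\qquad |\mathcal S|\le C\big(1+\big|\log|\delta|\big|\big)\qquad\text{on }B\setminus M,
$$

with constants independent of $\varepsilon$.

A trajectory that starts within distance $r$ of $y_0$ with $\delta<0$ thus reaches $M$ within time $r/c$, after travelling at most $Cr|\log r|$. Fix $r$ so small that this happens inside $B$ and before time $T/2$. These starting points have probability at least $c'>0$, independently of $\varepsilon$.

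The stopped solution therefore gives $B$ mass at least $c'$. Since $\mu(B)\le\varepsilon$, any sufficiently small $\varepsilon<c'$ proves the claim. ∎

**Proof of Theorem 2(2).** The score is radial, so the direction $\omega=X/|X|$ is constant along solutions. The origin cannot be reached before time $T$, because the field is locally Lipschitz and vanishes there.

On $3/4\le|x|\le5/4$, the inner sphere contributes an inward radial component of size at least $c(1-\varepsilon)$ to $\nabla\mathcal V_t$. By Eq. (13), the outer sphere contributes at most $C\varepsilon$. For small $\varepsilon$, the field therefore points inward on both sides of the unit sphere. No solution can leave the closed unit ball, or the open one.

Put

$$
m_+(\tau)=p_{T-\tau}\{|x|\le1\},\qquad m_-(\tau)=p_{T-\tau}\{|x|<1\}.
$$

Apply Eq. (4) to balls of radius $r\uparrow1$. This shows that $m_-$ is Lipschitz, with $\dot m_-\ge c$. Also $m_+=m_-+\varepsilon e^{-\lambda(T-\tau)}$. Hence

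$$
0<\dot m_-<\dot m_+\qquad\text{almost everywhere.} \tag{14}
$$

Let $X$ be an exact solution. Let $\tau_+$ and $\tau_-$ be the infima of the times it spends in the closed and open unit balls. Its marginals are rotation invariant. So, for times in $(0,T)$, the pairs $(\omega,\tau_\pm)$ have densities $\dot m_\pm$ with respect to the product of the uniform law and Lebesgue measure.

Suppose that $X$ is a flow. If $\tau_+<\tau_-<T$, then $X(u)=\omega$ at some rational $u\in(\tau_+,\tau_-)$. The flow property places $(\omega,\tau_-)$ on one of countably many graphs over the sphere. These graphs are null sets. Thus, almost surely, $0<\tau_-<T$ implies $\tau_-=\tau_+$.

Outside the closed ball the radial ODE has unique solutions, so $\tau_+$ is a nondecreasing function of $|X(0)|$. It has no atoms in $(0,T)$. On $\{0<\tau_+<T\}$, the pair $(\omega,\tau_+)$ therefore determines $X(0)$ almost surely, and hence the whole path.

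In particular, it determines whether $\tau_-=\tau_+$. The density of $(\omega,\tau_-)$ is then an indicator function times the density of $(\omega,\tau_+)$. This contradicts Eq. (14), so no exact solution is a flow.

An exact solution exists by Appendix C. As it is not a flow, there is a time $\tau$ at which its future is not determined by $X(\tau)$. Resampling that future gives a second exact solution with the same starting point. ∎

## Appendix E. Discretization of the JL model

**Proof of Theorem 3(1).** Constants depend only on $d$, $\sigma$ and $T$.

Let $\mu^t$ be the law of $e^{-t/2}Y(0)$. In the original coordinates, the formulas of [2] give

$$
p_t=e^{-t}\mu^t+(1-e^{-t})\,\rho_{\rm L}*\mu^t,\qquad
\mathcal V_t=\frac{\sigma^2}{2}\,\rho_{\rm L}*p_t .
$$

The laws $\rho_{\rm L}$ and $\rho_{\rm L}*\rho_{\rm L}$ are mixtures of $\mathcal N(0,\sigma^2sI)$ with weights $e^{-s}ds$ and $se^{-s}ds$.

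Fix $x=(y,z)$ with $z\ne0$, and put $v_s=e^{-t}+\sigma^2s$. Let $\langle\cdot\rangle$ denote expectation under the density on $s>0$ proportional to

$$
e^{L(s)}=e^{-s}\,v_s^{-m/2}s^{-(d-m)/2}\exp\Big(-\frac{|y|^2}{2v_s}-\frac{|z|^2}{2\sigma^2s}\Big).
$$

With $\kappa=1/(e^t-1)$, the score is

$$
\mathcal S(x,t)=-\frac12\Big(\sigma^2\Big\langle\frac{\kappa+s}{v_s}\Big\rangle y,\ \Big\langle\frac{\kappa+s}{s}\Big\rangle z\Big).
$$

Write $x^j=(y^j,z^j)=X_{n-j}$ for the iterate at noise time $t=jh$. Eq. (7) becomes

$$
\begin{aligned}
y^{j-1}&=\Big[1+(e^{h/2}-1)e^{-t}\langle v_s^{-1}\rangle-c_j\sigma^2\langle v_s^{-1}\rangle\Big]\,y^j,\\
z^{j-1}&=\big[1-c_j\langle s^{-1}\rangle\big]\,z^j .
\end{aligned} \tag{15}
$$

Here $c_j=(e^{h/2}-1)/(e^{jh}-1)$, which lies between $e^{-T}/(2j)$ and $1/(2j)$.

*Bounds on the averages.* Differentiating $L$ gives

$$
-1-\frac d{2s}+\frac{|z|^2}{2\sigma^2s^2}\le L'(s)\le-1+\frac{|x|^2}{2\sigma^2s^2}.
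$$

Integration by parts gives $\langle L'\rangle=0$ and $\langle s^2L'+2s\rangle=0$. With Jensen's inequality, these imply

$$
\frac{|z|^2\langle s^{-1}\rangle^2}{2\sigma^2}\le1+\frac d2\langle s^{-1}\rangle,\qquad
\langle s\rangle^2\le\frac{|x|^2}{2\sigma^2}+2\langle s\rangle .
$$

Solving the two quadratic inequalities and using $\langle v_s^{-1}\rangle\ge1/\langle v_s\rangle$ yields

$$
|z|\langle s^{-1}\rangle\le C\quad\text{for }|z|\ge1,\qquad
\frac{c}{1+|x|}\le\langle v_s^{-1}\rangle\le e^t. \tag{16}
$$

*The iterates avoid the data subspace.* Each step map in Eq. (15) is real analytic on $\{z\ne0\}$, and its Jacobian at $y=0$ is block diagonal. By Eq. (16), the $y$-block tends to the identity as $|z|\to\infty$. The $z$-block is the derivative of a radial map with profile $r+O(1)$, so it is invertible at some arbitrarily large radii.

The Jacobian determinant is thus not identically zero on any component of $\{z\ne0\}$, and it vanishes only on a null set. Each step therefore preserves absolute continuity of the law. Almost surely $z^j\ne0$ for all $j$, and Eq. (15) applies throughout.

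*Contraction.* Put $j_0=\lceil\sigma^2e^T\rceil$. For $j\ge j_0$, the multiplier of $y^j$ in Eq. (15) lies in $[1/2,e^{h/2}]$. For $j<j_0$ it is bounded in absolute value. Hence $|y^j|\le C|y^n|$ for all $j$.

By Eq. (16), we also have $|z^j|\le\max(1,|z^{j-1}|+C/j)$. Therefore

$$
1+|x^j|\le C(A+\log j),\qquad A=1+|y^n|+|z^0| .
$$

Inserting the lower bound from Eq. (16) into Eq. (15) gives

$$
|y^0|\le C|y^n|\exp\Big(-c\sum_{j=j_0}^n\frac1{j\,(A+\log j)}\Big).
$$

The sum diverges as $n\to\infty$, uniformly for bounded $A$. For any $R'$, the conditions $|y^n|\le R'$ and $|z^0|\le R$ thus force $|y^0|<\delta$ once $n$ is large. The law of $y^n$ does not depend on $n$, so letting $R'\to\infty$ proves the claim. ∎

**Proof of Theorem 3(2).** Since $\rho_{\rm L}\ll p_T$, Theorem 1 applies to almost every starting point. The trajectory starts outside $E$, lands at a time $0<\tau_*<T$, and solves a locally Lipschitz ODE until then.

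Work in the rescaled coordinates of Section 2, in which the size of the score changes by a bounded factor. Lemma 1 gives $q_t\le C(1+\mathcal V_t)$. Before landing, therefore,

$$
\frac d{d\tau}\log\big(1+\mathcal V_{T-\tau}(X)\big)\le C+\frac{q\,|\mathcal S|^2}{1+\mathcal V}\le C\big(1+|\mathcal S|^2\big).
$$

Lower semicontinuity of $U$ forces $\mathcal V\to\infty$ as $\tau\uparrow\tau_*$. Thus $|\mathcal S|$ is unbounded as the trajectory approaches the data.

Fix a small $\delta>0$, and let $\Lambda$ exceed the maximum of $|\mathcal S|$ along the trajectory on $[0,\tau_*-\delta]$, measured in the original coordinates. Choose $\tau'<\tau_*$ at which $|\mathcal S|>\Lambda$.

Eq. (7) is a consistent one-step method, and the field is smooth near the trajectory on $[0,\tau']$. The unstopped iterates therefore converge uniformly on that interval. For large $n$, the stopping rule is triggered at a time in $[\tau_*-\delta,\tau']$.

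After stopping, the iterate is constant in the rescaled coordinates. Hence

$$
\limsup_{n\to\infty}|X_n^\Lambda-\Phi(X_0)|\le\sup_{\tau_*-\delta\le\tau\le\tau_*}|X(\tau)-X(\tau_*)| .
$$

Let $\Lambda\to\infty$ and then $\delta\to0$.

Finally, $\Phi$ maps $p_T$ to $\mu$ by Theorem 1, and applying a map cannot increase total variation distance. ∎
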